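# A short proof of the asymptotic normality of symmetrised M-estimators of scatter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sirkiä, Taskinen and Oja showed that, at a spherical distribution, a $\sqrt n$-consistent symmetrised M-estimator of scatter is asymptotically normal, with covariance given by its influence function. We give a short proof. The estimating equation is rewritten as an exact linear equation for the estimation error, and the same equation yields both the limiting distribution and the influence function. The two weight functions are assumed to be Fisher-consistent, nondegenerate, square integrable, continuous, and almost surely differentiable with an integrable Lipschitz bound. The estimator is assumed to be consistent, but no rate is required. The proof covers the symmetrised Huber's M-estimator and Dümbgen's estimator.

Keywords: Asymptotic normality, influence function, M-estimator, pairwise differences, scatter matrix, U-statistic.

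## 1 Introduction

M-estimators are among the most common robust substitutes for the sample covariance matrix. For $k$-variate observations $\boldsymbol y_1,\dots,\boldsymbol y_N$ centred at the origin, they are the positive definite solutions $C$ of

$$\frac1N\sum_{i=1}^N\psi(C^{-1/2}\boldsymbol y_i)=0,\qquad \psi(\boldsymbol y)=w_1(\|\boldsymbol y\|)\frac{\boldsymbol y\boldsymbol y^T}{\|\boldsymbol y\|^2}-w_2(\|\boldsymbol y\|)I_k, \tag{1}$$

where $w_1$ and $w_2$ are real weight functions. Their theory goes back to Maronna [7] and Huber [6]. Tyler [10] studied the case $w_1=k$, $w_2=1$, and Dümbgen [2] applied Tyler's estimator to the differences $\boldsymbol x_i-\boldsymbol x_j$ of a sample, so that no location is needed.

Sirkiä, Taskinen and Oja [9] applied (1) to pairwise differences with general weights. Their main result, Theorem 4, states that at a spherical $F_0$ a $\sqrt n$-consistent estimator $\widehat C$ of this kind satisfies

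$$\sqrt n\,vec(\widehat C-I_k)\to_d N_{k^2}\big(\mathbf 0,\;E[vec(IF(\boldsymbol x;C,F_0))\,vec(IF(\boldsymbol x;C,F_0))^T]\big). \tag{2}$$

The necessary smoothness and moment conditions are left implicit there. The proof expands $\widehat C^{-1/2}$, the standardised directions and both weights, multiplies the expansions and discards the remainders. The influence function is found by a second differentiation and is then matched with the projection of a U-statistic.

Dümbgen, Pauly and Schweizer [4] developed another route, through the convexity and second-order smoothness of a criterion function along matrix exponentials. Dümbgen and Nordhausen [3] combined it with U-statistic theory. That route also covers nonspherical distributions. Apart from Tyler's case, however, it requires a constant $w_2$ and a smooth, strictly increasing $w_1$. It thus excludes Huber's weight function and the general two-weight estimators in (2).

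In this paper (2) is proved for two general weights, under the explicit conditions (A1)–(A3) below and with consistency in place of $\sqrt n$-consistency. Once the square roots are cleared from (1), each weight depends on $C$ only through one scalar. A difference quotient in that scalar turns the estimating equation into

$$\text{(a U-statistic)}=L_n[\widehat C-I_k],$$

where $L_n$ is a linear map. This holds exactly. The map $L_n$ converges to a limit that multiplies traceless matrices by one constant and $I_k$ by another, and Slutsky's theorem completes the proof.

Several ingredients are borrowed. The form of (1) without square roots is Maronna's [7]. Writing an estimating equation as slope times error is the classical argument for likelihood equations; see Cramér [1]. Deriving statistical properties from a single linearisation in the underlying measure is also the approach of [2, 4]. What we add is the particular identity in Lemma 1, which lets these ideas work without matrix differentiation or convexity.

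Section 2 gives the notation and assumptions. Section 3 treats the influence function and Section 4 the limiting distribution. Section 5 contains some comments, and the proofs are in the Appendix.

## 2 Definitions and basic properties

Let $\boldsymbol x_1,\dots,\boldsymbol x_n$ be a random sample from a $k$-variate spherical distribution $F_0$ that gives no mass to hyperplanes. For $\boldsymbol y\ne\mathbf 0$ write $r=\|\boldsymbol y\|$ and $\boldsymbol u=\boldsymbol y/r$. For a measure $Q$ on the nonzero vectors write $Qf=\int f(\boldsymbol y)\,dQ(\boldsymbol y)$. We use three such measures:

- $Q_0$, the distribution of $\boldsymbol x_1-\boldsymbol x_2$;
- $Q_{\boldsymbol x}$, the distribution of $\boldsymbol x_1-\boldsymbol x$ for a fixed $\boldsymbol x$;
- $Q_n$, the empirical distribution of $\boldsymbol x_i-\boldsymbol x_j$, $i<j$.

Expectations involving $r$ and $\boldsymbol u$ are taken under $Q_0$. Since $Q_0$ is spherical, $r$ and $\boldsymbol u$ are then independent and $\boldsymbol u$ is uniform on the unit sphere.

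**Definition 1.** *A positive definite symmetric matrix $C$ is a solution at $Q$ if*

$$Q[\psi(C^{-1/2}\boldsymbol y)]=0. \tag{3}$$

*In the fixed-trace case we also require $Tr(C)=k$; otherwise we speak of the free case. A symmetrised M-estimator $\widehat C$ is a statistic that is a solution at $Q_n$ with probability tending to one. The functional $C(F)$ is a solution at the distribution of the nonzero differences of two independent observations from $F$.*

This is the most general of the three definitions in [9]. The other two lead to (3) with $w_2=1$.

We make the following assumptions.

**(A1)** The weights $w_1,w_2$ are continuous on $(0,\infty)$ and differentiable at $r$ almost surely. There are $\delta_0\in(0,1/2]$ and a measurable function $M$ with $E[M(r)]<\infty$ such that, for $j=1,2$, $r>0$ and $|s-1|\le\delta_0$,

$$|w_j(r)|\le M(r),\qquad |w_j(sr)-w_j(r)|\le M(r)\,|s-1|.$$

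**(A2)** $E[w_j(r)^2]<\infty$ for $j=1,2$, and $E[w_1(r)]=kE[w_2(r)]$.

**(A3)** $\eta_1\neq0$ and, in the free case, $\eta_2\ne0$, where

$$\eta_1=\frac{E[rw_1'(r)+kw_1(r)]}{2k(k+2)},\qquad \eta_2=\frac{E[rw_1'(r)-k\,rw_2'(r)]}{4k}.$$

Assumption (A1) is the usual condition for differentiating under an expectation. Together with the moments in (A2), it is our explicit form of the implicit assumptions of [9]. It holds, for example, if the $w_j$ are differentiable and $w_j(r)$ and $rw_j'(r)$ are bounded. Theorem 3 shows that for the usual monotone weights it holds with no smoothness assumption.

The equality in (A2) is the Fisher-consistency condition of [9], and says that $Q_0\psi=0$. The constants in (A3) are those by which the influence function in [9] is divided. The formula for $\eta_2$ in Theorem 2 of [9] has $k^2$ in place of $k$ in front of $w_2'$. This is a misprint, as the proof given there also leads to $k$.

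## 3 Influence functions

Let $F_\epsilon=(1-\epsilon)F_0+\epsilon\Delta_{\boldsymbol x}$, where $\Delta_{\boldsymbol x}$ is the point mass at $\boldsymbol x$, and let $C(F_0)=I_k$. The influence function $IF(\boldsymbol x;C,F_0)$ is the limit of $(C(F_\epsilon)-I_k)/\epsilon$ as $\epsilon\downarrow0$. Put $m(\boldsymbol x)=Q_{\boldsymbol x}\psi$ and

$$J(\boldsymbol x)=\frac1{\eta_1}\Big(m(\boldsymbol x)-\frac{Tr(m(\boldsymbol x))}{k}I_k\Big)+\frac1{\eta_2}\,\frac{Tr(m(\boldsymbol x))}{k}I_k, \tag{4}$$

where the last term is omitted in the fixed-trace case.

**Theorem 1.** *Assume (A1)–(A3), and let $\boldsymbol x$ satisfy $Q_{\boldsymbol x}[M(r)]<\infty$. If $C(F_\epsilon)\to I_k$ as $\epsilon\downarrow0$, then the influence function exists at $\boldsymbol x$ and equals $J(\boldsymbol x)$.*

By Fubini's theorem, $Q_{\boldsymbol x}[M(r)]<\infty$ for $F_0$-almost every $\boldsymbol x$. If $M$ is bounded, this holds for every $\boldsymbol x$.

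Formula (4) agrees with Theorem 2 of [9], although we do not need this. For $k\ge 2$ and $\boldsymbol x\neq\mathbf 0$, the traceless part of $m(\boldsymbol x)$ commutes with every orthogonal map fixing $\boldsymbol x$. It is therefore a multiple of $\boldsymbol x\boldsymbol x^T/\|\boldsymbol x\|^2-I_k/k$. Reading off the $(2,2)$ entry at $\boldsymbol x=\|\boldsymbol x\|\boldsymbol e_1$ gives the function $\alpha_C$ of [9], and the last term of (4) then gives $\beta_C$.

## 4 Limiting distributions

The main result is the following.

**Theorem 2.** *Assume (A1)–(A3), and let $\widehat C$ be a symmetrised M-estimator with $\widehat C\to_p I_k$. Then*

$$\sqrt n\,vec(\widehat C-I_k)\to_d N_{k^2}\big(\mathbf 0,\;E[vec(J(\boldsymbol x_1))\,vec(J(\boldsymbol x_1))^T]\big).$$

*If the influence function exists $F_0$-almost everywhere, as the statement (2) presupposes, then it equals $J$ almost everywhere and (2) holds.*

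The next result is not used in the proof of Theorem 2. It shows that the assumptions can be verified in the standard cases.

**Theorem 3.** *Let $k\ge2$ and let $w_2$ be a positive constant. Let $w_1$ be positive and nondecreasing on $(0,\infty)$, with $w_1(r)/r^2$ nonincreasing. Assume (A2).*

*(i) Assumption (A1) holds with $M=3w_1+w_2$, and $\eta_1>0$.*

*(ii) If $\eta_2\neq0$, then every symmetrised M-estimator satisfies $\widehat C\to_p I_k$. Moreover, any solutions $C(F_\epsilon)$ converge to $I_k$ whenever $Q_{\boldsymbol x}[w_1(r)]<\infty$.*

These monotonicity conditions hold whenever the existence and uniqueness conditions listed in [9] are both satisfied. They also hold in the three examples of that paper.

(a) For the sample covariance matrix, $w_1(r)=r^2$ and $w_2=2$. Assumption (A2) asks for finite fourth moments and covariance matrix $I_k$, and then $\eta_1=\eta_2=1$.

(b) For the symmetrised Huber's M-estimator, $w_1(r)=\min(r^2,c^2)/\sigma^2$ and $w_2=1$, with $\sigma$ chosen so that (A2) holds. Here $\eta_2>0$, because two independent copies of a random vector lie within distance $c$ of each other with positive probability. Consistency follows from Theorem 3, and no moments of $F_0$ are needed.

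(c) For Dümbgen's estimator, $w_1=k$, $w_2=1$ and the trace is fixed. Then $\eta_1=k/(2(k+2))$ and (A1)–(A3) hold. Consistency is known in this case; see [3, 4].

## 5 Final remarks

The proof of (2) consists of an algebraic identity, dominated convergence, the fourth moments of a uniform unit vector, and the two basic limit theorems for U-statistics. No matrix square root is expanded, and no rate of convergence is needed to control remainders. The influence function and the asymptotic covariance agree because they are obtained by inverting the same linear map.

As in [9], only spherical distributions are considered, and consistency remains an assumption for general weights. The existence of solutions is a separate question, for which we refer to [6, 7, 10]. For nonspherical distributions and a single smooth weight, the theory in [3, 4] gives results that are not obtained here.

## Appendix: Proofs of the results

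We use the law of large numbers and the central limit theorem for U-statistics (Hoeffding [5]; Serfling [8], Chapter 5). For an even measurable function $f$ with values in a finite-dimensional space, they read as follows.

- **(H1)** If $Q_0\|f\|<\infty$, then $Q_nf\to_pQ_0f$.
- **(H2)** If $Q_0\|f\|^2<\infty$ and $Q_0f=0$, then $\sqrt n\,Q_nf$ converges in distribution to a centred, possibly singular, normal vector. Its covariance is that of $2f_1(\boldsymbol x_1)$, where $f_1(\boldsymbol x)=Q_{\boldsymbol x}f$.

Norms of matrices and linear maps are operator norms. For $\boldsymbol y=r\boldsymbol u$ and $t>0$, put

$$g(t)=t^{-1}w_1(r\sqrt t)\,\boldsymbol u\boldsymbol u^T-w_2(r\sqrt t)\,I_k,\qquad D(t)=\frac{g(t)-g(1)}{t-1}\quad(t\neq1).$$

Note that $g(1)=\psi(\boldsymbol y)$. If both weights are differentiable at $r$, set

$$D(1)=g'(1)=\big(\tfrac12rw_1'(r)-w_1(r)\big)\boldsymbol u\boldsymbol u^T-\tfrac12rw_2'(r)I_k,$$

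and otherwise set $D(1)=0$. For $C>0$, define a linear map on symmetric matrices $H$ by

$$\ell(\boldsymbol y,C)[H]=w_2(r\sqrt t)\,H+(\boldsymbol u^TC^{-1}H\boldsymbol u)\,D(t),\qquad t=\boldsymbol u^TC^{-1}\boldsymbol u.$$

Both $\psi$ and $\ell$ are even in $\boldsymbol y$. Theorems 1 and 2 rest on two lemmas.

**Lemma 1.** *For every $\boldsymbol y\neq\mathbf 0$ and $C>0$,*

$$C^{1/2}\psi(C^{-1/2}\boldsymbol y)C^{1/2}=\psi(\boldsymbol y)-\ell(\boldsymbol y,C)[C-I_k].$$

*Consequently, if $C$ is a solution at $Q$ and $\psi$ and $\ell(\cdot,C)$ are $Q$-integrable, then*

$$Q\psi=\big(Q\ell(\cdot,C)\big)[C-I_k]. \tag{5}$$

**Proof of Lemma 1.** Since $\|C^{-1/2}\boldsymbol y\|=r\sqrt t$, the left side equals

$$t^{-1}w_1(r\sqrt t)\,\boldsymbol u\boldsymbol u^T-w_2(r\sqrt t)\,C=g(t)-w_2(r\sqrt t)(C-I_k).$$

Now substitute $g(t)=\psi(\boldsymbol y)-(1-t)D(t)$ and $1-t=\boldsymbol u^TC^{-1}(C-I_k)\boldsymbol u$. ∎

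The sets $\mathcal C_\delta=\{C>0:\|C^{-1}-I_k\|\le\delta\}$, $0<\delta\le\delta_0$, form a neighbourhood base at $I_k$.

**Lemma 2.** *Assume (A1) and (A2).*

*(i) On $\mathcal C_{\delta_0}$ we have $\|\ell(\boldsymbol y,C)\|\le9M(r)$. The functions $\omega_\delta(\boldsymbol y)=\sup_{C\in\mathcal C_\delta}\|\ell(\boldsymbol y,C)-\ell(\boldsymbol y,I_k)\|$ satisfy $Q_0\omega_\delta\to0$ as $\delta\downarrow0$.*

*(ii) The map $L=Q_0\ell(\cdot,I_k)$ satisfies $L[H]=2\eta_1H$ if $Tr(H)=0$, and $L[I_k]=2\eta_2I_k$.*

**Proof of Lemma 2.** (i) On $\mathcal C_{\delta_0}$ we have $|\sqrt t-1|\le|t-1|\le\delta_0\le1/2$. So (A1) gives $|w_2(r\sqrt t)|\le\frac32M(r)$ and

$$\|g(t)-g(1)\|\le(2t^{-1}+1)M(r)|t-1|\le5M(r)|t-1|.$$

As $\|C^{-1}\|\le\frac32$, the bound on $\ell$ follows. For $Q_0$-almost every $\boldsymbol y$, the function $D$ is continuous, and hence so is $\ell(\boldsymbol y,\cdot)$. For these $\boldsymbol y$ the supremum may be taken over a countable set, so it is measurable, and $\omega_\delta(\boldsymbol y)\to0$. Dominated convergence applies because $\omega_\delta\le18M(r)$.

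(ii) For symmetric $H$ we have $E[\boldsymbol u^TH\boldsymbol u]=Tr(H)/k$ and

$$E[(\boldsymbol u^TH\boldsymbol u)\boldsymbol u\boldsymbol u^T]=\frac{2H+Tr(H)I_k}{k(k+2)}.$$

The latter follows from $E[(\boldsymbol z^TH\boldsymbol z)\boldsymbol z\boldsymbol z^T]=2H+Tr(H)I_k$ and $E\|\boldsymbol z\|^4=k(k+2)$ for a standard normal $\boldsymbol z$. Now use the independence of $r$ and $\boldsymbol u$, and $E[w_2]=E[w_1]/k$. For $Tr(H)=0$,

$$L[H]=\Big(\frac{E[w_1]}{k}+\frac{E[rw_1'-2w_1]}{k(k+2)}\Big)H=2\eta_1H,$$

while

$$L[I_k]=\Big(\frac{E[w_1]}{k}+\frac{E[rw_1'-2w_1]}{2k}-\frac{E[rw_2']}{2}\Big)I_k=2\eta_2I_k.\qquad∎$$

Let $V$ be the space of symmetric matrices in the free case, and of traceless symmetric matrices in the fixed-trace case. Let $\Pi$ be the orthogonal projection onto $V$. In both cases a solution $C$ has $C-I_k\in V$. By Lemma 2(ii) and (A3), the restriction $\Lambda$ of $\Pi L$ to $V$ is invertible, and (4) reads

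$$J(\boldsymbol x)=2\Lambda^{-1}\Pi\,m(\boldsymbol x). \tag{6}$$

**Proof of Theorem 1.** Write $C_\epsilon=C(F_\epsilon)$ and $\tau=2\epsilon/(1-\epsilon)$. Under $F_\epsilon$, the distribution of a nonzero difference acts on even functions as a multiple of $Q_0+\tau Q_{\boldsymbol x}$. Since $Q_0\psi=0$, equation (5) gives, for small $\epsilon$,

$$\tau\,m(\boldsymbol x)=L_\epsilon[C_\epsilon-I_k],\qquad L_\epsilon=Q_0\ell(\cdot,C_\epsilon)+\tau Q_{\boldsymbol x}\ell(\cdot,C_\epsilon). \tag{7}$$

If $C_\epsilon\in\mathcal C_\delta$, then $\|L_\epsilon-L\|\le Q_0\omega_\delta+9\tau Q_{\boldsymbol x}[M(r)]$. Hence $L_\epsilon\to L$ by Lemma 2(i). Apply $\Pi$ to (7), invert on $V$ and divide by $\epsilon$. This gives $(C_\epsilon-I_k)/\epsilon\to2\Lambda^{-1}\Pi\,m(\boldsymbol x)=J(\boldsymbol x)$.

If zero differences are retained, as in [9], their mass $\epsilon^2$ adds $O(\epsilon^2)$ to the left side of (7), and the limit is the same. ∎

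**Proof of Theorem 2.** By (5), with probability tending to one,

$$Q_n\psi=L_n[\widehat C-I_k],\qquad L_n=Q_n\ell(\cdot,\widehat C).$$

For fixed $\delta$, the event $\widehat C\in\mathcal C_\delta$ also has probability tending to one, and on it

$$\|L_n-L\|\le Q_n\omega_\delta+\|Q_n\ell(\cdot,I_k)-L\|.$$

By (H1), the right side converges in probability to $Q_0\omega_\delta$, which is arbitrarily small by Lemma 2(i). Thus $L_n\to_pL$, and the restriction $\Lambda_n$ of $\Pi L_n$ to $V$ converges in probability to the invertible map $\Lambda$. With probability tending to one, therefore,

$$\sqrt n(\widehat C-I_k)=\Lambda_n^{-1}\Pi\big(\sqrt n\,Q_n\psi\big).$$

By (A2) and (H2), $\sqrt n\,Q_n\psi$ has a centred normal limit with the covariance of $2m(\boldsymbol x_1)$, and $E[m(\boldsymbol x_1)]=0$. By Slutsky's theorem and (6), $\sqrt n(\widehat C-I_k)$ has a centred normal limit with the covariance of $J(\boldsymbol x_1)$, and $E[J(\boldsymbol x_1)]=0$.

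Finally, if the influence function exists at $\boldsymbol x$, then $C(F_\epsilon)\to I_k$. The last assertion thus follows from Theorem 1. ∎

**Proof of Theorem 3.** (i) The two monotonicity conditions place $w_1(sr)$ between $w_1(r)$ and $s^2w_1(r)$. Hence $|w_1(sr)-w_1(r)|\le3w_1(r)|s-1|$ for $|s-1|\le1/2$. In particular, $w_1$ is locally Lipschitz, and so differentiable outside a Lebesgue null set.

Given $\|\boldsymbol x_1\|$ and $\|\boldsymbol x_2\|$, the variable $\|\boldsymbol x_1-\boldsymbol x_2\|^2$ is a nonconstant affine function of the cosine of the angle between $\boldsymbol x_1$ and $\boldsymbol x_2$. This cosine has a density when $k\ge2$. So $r$ has a density, and (A1) follows. Since $w_1>0$ and $w_1'\ge0$, we have $\eta_1>0$.

(ii) We adapt the comparison of extreme eigenvalues used in uniqueness proofs for M-estimators [7, 10]. Dividing both weights by $w_2$, assume that $w_2=1$. Let $Q$ be $Q_n$ or $(Q_0+\tau Q_{\boldsymbol x})/(1+\tau)$. For fixed $s>0$,

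$$B_s=Q[w_1(sr)\boldsymbol u\boldsymbol u^T]\to b(s)I_k,\qquad b(s)=E[w_1(sr)]/k,$$

in probability by (H1), or as $\epsilon\downarrow0$, respectively. The function $b$ is nondecreasing, with $b(1)=1$ and, by dominated convergence, $b'(1)=4\eta_2>0$. Hence $b(1/s)<1<b(s)$ for every $s>1$.

Fix $s>1$. A solution at $Q$ satisfies $C=Q[t^{-1}w_1(r\sqrt t)\boldsymbol u\boldsymbol u^T]$, and $t^{-1}w_1(r\sqrt t)$ is nonincreasing in $t$. Suppose that the largest eigenvalue $\lambda$ of $C$, with unit eigenvector $\boldsymbol v$, is at least $s^2$. Since $t\ge1/\lambda$,

$$\lambda=\boldsymbol v^TC\boldsymbol v\le\lambda\,Q\big[w_1(r/\sqrt\lambda)(\boldsymbol v^T\boldsymbol u)^2\big]\le\lambda\,\boldsymbol v^TB_{1/s}\boldsymbol v.$$

So $B_{1/s}$ has an eigenvalue that is at least one. With the inequalities reversed, if the smallest eigenvalue of $C$ is at most $s^{-2}$, then $B_s$ has an eigenvalue that is at most one. For $Q_n$ both events have probability tending to zero, and for the contaminated measure neither occurs when $\epsilon$ is small. As $s>1$ was arbitrary, the solutions converge to $I_k$. ∎
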